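# NONSYMMETRIC TERMS, EXTRA DIMENSIONS, AND RANK DECOMPOSITION OF SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, and Qi proved that every rank decomposition of a symmetric tensor is symmetric when the rank is less than the order. We ask how much of a rank decomposition must be symmetric when the rank is arbitrary. For a real or complex symmetric tensor of order $m\ge3$, rank $r$, and essential dimension $n\ge2$, we show that the vectors of the nonsymmetric terms of any rank decomposition span at most $2\lfloor (r-n)/(m-2)\rfloor$ dimensions. In particular, a symmetric term must occur if $r<n+(m-2)\lceil n/2\rceil$, and this threshold is exact. The proof rests on an extension of Sylvester's rank inequality to tensors: a decomposition with no vanishing subsum exceeds the rank by at least one term for each extra dimension that it uses in each mode. As a by-product, for order at least three, the rank is additive on a direct sum whenever one summand satisfies Kruskal's condition or has rank at most its order.

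**Key words.** tensor, rank, symmetric tensor, rank decomposition, Sylvester's inequality, direct sum

**AMS subject classifications.** 15A03, 15A69, 15A72

## 1. Introduction

A CP decomposition writes a tensor as a sum of outer products of vectors. The least possible number of terms is the rank, and a decomposition of that length is a rank decomposition. For a symmetric tensor, one may also require each term to be symmetric, which leads to the symmetric rank. Comon's Conjecture [7] asserted that the two ranks are equal. It is now known to be false; see [11] for a $27\times27\times27$ counterexample and for the earlier constructions of Shitov and of Wang and Seigal.

Nevertheless, a rank decomposition often inherits the symmetry of the tensor. Let $m\ge3$ be the order, $r$ the rank, and $n$ the essential dimension, that is, the rank of an unfolding. All rank decompositions are known to be symmetric in the following cases: (1) $r<m$ [15, Theorem 3.8]; (2) $r=m$ and $n\ge3$ [15, Lemma 4.1]; (3) the tensor is generic among those of a sufficiently small symmetric rank [5]. At least one rank decomposition is symmetric if $r\le m$ [15] or $r\le n+1$ [8]. On the other hand, for linearly independent vectors $a$ and $b$,

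$$
a\otimes b\otimes\cdots\otimes b+b\otimes a\otimes b\otimes\cdots\otimes b+\cdots+b\otimes\cdots\otimes b\otimes a \tag{1.1}
$$

is a rank decomposition of a symmetric tensor in which no term is symmetric [3, 15].

These results treat the symmetry of a decomposition as all or nothing. Cases (1) and (2) suggest that there is more to say, since one additional dimension buys one additional unit of rank. This leads to the following question, which we have not seen in the literature.

**Question.** *For given $m$, $n$, and $r$, how much of a rank decomposition of a symmetric tensor can fail to be symmetric?*

We show that the terms of any decomposition can be grouped into blocks with symmetric sums, and that a block whose sum has essential dimension $\nu$ has at least $(m-1)(\nu-1)+1$ terms. It follows that the nonsymmetric terms of a rank decomposition involve at most $2\lfloor (r-n)/(m-2)\rfloor$ dimensions. Cases (1) and (2) are instances in which this number is zero. No genericity is assumed.

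The main tool concerns another property that a rank decomposition inherits. Its vectors lie in the column spaces of the unfoldings of the tensor; see [10, Proposition 3.1.3.1] and [15, Lemma 3.2]. We determine the price of leaving these spaces. If a decomposition of an arbitrary tensor $\mathcal A$ has $N$ terms and no vanishing subsum, then

$$
N\ \ge\ r(\mathcal A)+\sum_{j=1}^m (d_j-n_j), \tag{1.2}
$$

where $d_j$ is the dimension spanned by its mode-$j$ vectors and $n_j$ is the rank of the mode-$j$ unfolding of $\mathcal A$. For $m=2$, this is Sylvester's inequality.

The closest earlier result is the splitting theorem of Lovitz and Petrov [12], whose bound for circuits of rank-1 tensors is contained in the case $r(\mathcal A)=1$ of (1.2). They also gave a different extension of Sylvester's inequality, which involves Kruskal ranks. Decompositions with one term more than the rank were studied in [2]. Our proof takes the use of ear decompositions from [12] and combines it with a form of the classical substitution method.

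Inequality (1.2) also applies to direct sums. The rank is not additive in general [13]. For third order tensors, it is additive when the rank of one summand exceeds the rank of one of its unfoldings by at most two [4]. We obtain additivity whenever one summand satisfies Kruskal's condition, which includes sums of up to $3n/2-1$ generic rank-1 tensors of size $n\times n\times n$. We also obtain it whenever the rank of one summand is at most its order, the same hypothesis under which Comon's Conjecture was proved in [15].

Section 2 fixes the notation and gives two lemmas. In section 3, we prove (1.2) and its consequences for sums of tensors. In section 4, we bound the nonsymmetric part of a decomposition. In section 5, we show that the bounds are attained.

## 2. Preliminaries

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and all vector spaces are finite dimensional over $\mathbb F$. A *decomposition* of $\mathcal A\in V_1\otimes\cdots\otimes V_m$ is an expression

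$$
\mathcal A=\sum_{i=1}^N x^{(i,1)}\otimes x^{(i,2)}\otimes\cdots\otimes x^{(i,m)} \tag{2.1}
$$

in which all the vectors are nonzero. The rank of $\mathcal A$ is denoted by $r(\mathcal A)$. For $I\subset\{1,\dots,N\}$, let $\mathcal A_I$ be the sum of the terms indexed by $I$, and put

$$
W_j(I)=\operatorname{Span}\{x^{(i,j)}\mid i\in I\},\qquad d_j(I)=\operatorname{Dim}W_j(I),\qquad d_j=d_j(\{1,\dots,N\}).
$$

We call (2.1) *reduced* if $N\ge1$ and $\mathcal A_I\ne0$ for every nonempty $I$. A decomposition with linearly independent terms is reduced.

Let $U_j(\mathcal A)\subset V_j$ be the column space of the mode-$j$ unfolding of $\mathcal A$, and let $n_j(\mathcal A)$ be its dimension. This is the smallest subspace that can replace $V_j$ in the relation $\mathcal A\in V_1\otimes\cdots\otimes V_m$. Hence $U_j(\mathcal A_I)\subset W_j(I)$ and $n_j(\mathcal A)\le r(\mathcal A)$. If $\mathcal A\in V^{\otimes m}$ is symmetric, these objects do not depend on $j$. We then write $U(\mathcal A)$ and $n(\mathcal A)$, and call $n(\mathcal A)$ the *essential dimension*. A term of (2.1) is symmetric exactly when its $m$ vectors are proportional.

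We use Sylvester's inequality in the following form. If $M=\sum_{i=1}^N a_i\otimes b_i$, where zero vectors are allowed, then

$$
\operatorname{rank}M\ \ge\ \operatorname{Dim}\operatorname{Span}\{a_i\}+\operatorname{Dim}\operatorname{Span}\{b_i\}-N. \tag{2.2}
$$

**Lemma 2.1.** *Let (2.1) be a rank decomposition and let $I$ be nonempty. Then $r(\mathcal A_I)=|I|$, and $W_j(I)=U_j(\mathcal A_I)$ for all $j$.*

*Proof.* A shorter decomposition of $\mathcal A_I$ would give a shorter decomposition of $\mathcal A$. The second assertion then follows from [10, Proposition 3.1.3.1]. □

The next lemma is a version of the ear decomposition used in [12].

**Lemma 2.2.** *Let $\mathcal B=\sum_{i\in E}z_i\otimes y_i\in Z\otimes Y$ be a reduced decomposition. Then there are disjoint sets $I_0,\dots,I_q\subset E$ with the following properties, where $Z_p=\operatorname{Span}\{z_i\mid i\in I_0\cup\cdots\cup I_p\}$.*

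1. *For each $p$, the vectors $z_i$, $i\in I_p$, are linearly independent.*
2. *There are nonzero vectors $y_i'\in Y$ such that $\mathcal B=\sum_{i\in I_0}z_i\otimes y_i'$.*
3. *For each $p\ge1$, some vector $h_p=\sum_{i\in I_p}c_iz_i$ with all $c_i\ne0$ lies in $Z_{p-1}$.*
4. *The space $Z_q$ contains all $z_i$, $i\in E$, and*

$$
\operatorname{Dim}Z_q=|I_0|+\sum_{p=1}^q(|I_p|-1). \tag{2.3}
$$

*Proof.* Choose $I_0$ minimal such that $\mathcal B\in Z_0\otimes Y$. Minimality gives properties 1 and 2 for $I_0$.

Suppose that $Z_{p-1}$ has been constructed and that $E'=\{i\in E\mid z_i\notin Z_{p-1}\}$ is nonempty. Put $Z'=\operatorname{Span}\{z_i\mid i\in E'\}$. If $Z'\cap Z_{p-1}=0$, we may apply to the first factor of $\mathcal B$ the projection onto $Z'$ along $Z_{p-1}$. Since $\mathcal B\in Z_{p-1}\otimes Y$, this gives $\sum_{i\in E'}z_i\otimes y_i=0$, which is excluded.

Hence there is a minimal set $I_p\subset E'$ such that $\operatorname{Span}\{z_i\mid i\in I_p\}$ meets $Z_{p-1}$ in a nonzero subspace. By minimality, these $z_i$ are linearly independent, and every nonzero vector of the intersection involves all of them. So the intersection has dimension one, and

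$$
\operatorname{Dim}Z_p=\operatorname{Dim}Z_{p-1}+|I_p|-1.
$$

The set $E'$ shrinks at each step, so the construction ends, with property 4. □

## 3. Decompositions that use extra dimensions

In this section, no symmetry is assumed.

**Theorem 3.1.** *Let $m\ge1$ and let (2.1) be a reduced decomposition. Then*

$$
N\ \ge\ r(\mathcal A)+\sum_{j=1}^m\bigl(d_j-n_j(\mathcal A)\bigr).
$$

*Proof.* Write $n_j=n_j(\mathcal A)$. We use induction on $N$, for all orders at once. If $m=1$, the assertion is $N\ge d_1$. If $d_j=n_j$ for all $j$, which includes the case $N=1$, it is $N\ge r(\mathcal A)$. After permuting the modes, we may therefore assume that $m\ge2$ and $d_m>n_m$.

Put $z_i=x^{(i,1)}\otimes\cdots\otimes x^{(i,m-1)}$ and $D=\operatorname{Dim}\operatorname{Span}\{z_1,\dots,z_N\}$. Every covector $\phi\in V_m^*$ that vanishes on $U_m(\mathcal A)$ gives a relation

$$
\sum_{i=1}^N\phi(x^{(i,m)})\,z_i=0.
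$$

The coefficient vectors of these relations form a space of dimension $d_m-n_m$. Hence

$$
D\ \le\ N-(d_m-n_m)\ <\ N. \tag{3.1}
$$

Apply Lemma 2.2 to $\mathcal A=\sum_i z_i\otimes x^{(i,m)}$, and write $J_p=I_0\cup\cdots\cup I_p$. By property 1 and (3.1), each $I_p$ has fewer than $N$ elements.

Property 2 gives a decomposition of $\mathcal A$ with $|I_0|$ linearly independent terms. In the first $m-1$ modes, its vectors are the $x^{(i,j)}$ with $i\in I_0$. The induction hypothesis yields

$$
|I_0|\ \ge\ r(\mathcal A)+\sum_{j<m}\bigl(d_j(J_0)-n_j\bigr). \tag{3.2}
$$

For $p\ge1$, property 3 gives a reduced decomposition of the nonzero tensor $h_p$ of order $m-1$. Since $r(h_p)\ge1$, the induction hypothesis yields

$$
|I_p|-1\ \ge\ \sum_{j<m}\bigl(d_j(I_p)-n_j(h_p)\bigr).
$$

As $h_p\in Z_{p-1}$, we have $U_j(h_p)\subset W_j(I_p)\cap W_j(J_{p-1})$. It follows that

$$
|I_p|-1\ \ge\ \sum_{j<m}\bigl(d_j(J_p)-d_j(J_{p-1})\bigr). \tag{3.3}
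$$

Finally, every $z_i$ lies in $Z_q$, so $d_j(J_q)=d_j$ for $j<m$. Adding (3.2) and the inequalities (3.3), and using (2.3), we get

$$
D\ \ge\ r(\mathcal A)+\sum_{j<m}(d_j-n_j).
$$

Together with (3.1), this proves the theorem. □

**Remark 3.2.** For every nonzero $\mathcal A$, equality is attained for all values $n_j(\mathcal A)\le d_j\le\operatorname{Dim}V_j$. Start from a rank decomposition. Choose a vector $v$ outside the span of the current mode-$j$ vectors, and split one term by writing $x^{(i,j)}=(x^{(i,j)}-v)+v$. The terms remain linearly independent, both $N$ and $d_j$ increase by one, and the other $d_l$ do not change.

For $m\ge3$, the hypothesis of reducedness cannot be dropped. Adding and subtracting one rank-1 tensor can increase $\sum_j d_j$ by $m$ at the cost of two terms.

We now give two consequences for sums of tensors. Say that a rank decomposition of $\mathcal A+\mathcal B$ *splits* if it is the union of rank decompositions of $\mathcal A$ and of $\mathcal B$. The *Kruskal rank* of a family of $s$ vectors is the largest $k\le s$ such that any $k$ of them are linearly independent.

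**Corollary 3.3.** *Let $\mathcal A,\mathcal B\in V_1\otimes\cdots\otimes V_m$ be nonzero, and fix a rank decomposition of $\mathcal B$, with $s$ terms. Let $k_j$ be the Kruskal rank of the images of its mode-$j$ vectors in $V_j/U_j(\mathcal A)$. If $k_1+\cdots+k_m\ge2s$, then*

$$
r(\mathcal A+\mathcal B)=r(\mathcal A)+r(\mathcal B).
$$

*If $k_1+\cdots+k_m>2s$, then every rank decomposition of $\mathcal A+\mathcal B$ splits.*

*Proof.* Take a rank decomposition of $\mathcal A+\mathcal B$, with $N\le r(\mathcal A)+s$ terms. Appending the negatives of the terms of $\mathcal B$ gives a decomposition of $\mathcal A$. Delete from it a maximal family of terms with sum zero. What remains is a reduced decomposition of $\mathcal A$, say with $N_0$ terms from $\mathcal A+\mathcal B$ and $s_0$ terms from $\mathcal B$.

The deleted terms of $\mathcal A+\mathcal B$ have the same sum as $s-s_0$ terms of $\mathcal B$. So $N-N_0\ge s-s_0$ by Lemma 2.1. In mode $j$, the remaining vectors span at least $\min\{k_j,s_0\}\ge k_js_0/s$ dimensions modulo $U_j(\mathcal A)$. By Theorem 3.1,

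$$
N_0+s_0\ \ge\ r(\mathcal A)+\frac{s_0}{s}\sum_j k_j.
$$

Consequently,

$$
N\ \ge\ r(\mathcal A)+s+\frac{s_0}{s}\Bigl(\sum_jk_j-2s\Bigr).
$$

This proves the first assertion. If $\sum_jk_j>2s$, it forces $s_0=0$. Then the remaining terms of $\mathcal A+\mathcal B$ sum to $\mathcal A$, and the deleted ones sum to $\mathcal B$. □

Suppose now that $V_j=V_j'\oplus V_j''$ for all $j$, that $\mathcal A\in\bigotimes_jV_j'$, and that $\mathcal B\in\bigotimes_jV_j''$. The sum is then written $\mathcal A\oplus\mathcal B$, and the $k_j$ above are the usual Kruskal ranks. For $m\ge3$, Kruskal's condition $\sum_jk_j\ge2s+m-1$ guarantees that a decomposition with $s$ terms is the unique rank decomposition [9, 14]. By Corollary 3.3, its terms then occur in every rank decomposition of $\mathcal A\oplus\mathcal B$, whatever $\mathcal A$ is.

**Corollary 3.4.** *Let $\mathcal A$ and $\mathcal B$ be nonzero tensors of order $m\ge3$. If $r(\mathcal B)\le m$, then $r(\mathcal A\oplus\mathcal B)=r(\mathcal A)+r(\mathcal B)$. If $r(\mathcal B)<m$, then every rank decomposition of $\mathcal A\oplus\mathcal B$ splits.*

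*Proof.* Suppose that some rank decomposition of $\mathcal A\oplus\mathcal B$, with $N$ terms, does not split. Then none of its nonempty subsums equals $0$ or $\mathcal B$.

Given covectors $\phi_j\in(V_j'')^*$, $j=2,\dots,m$, let $\pi$ be the multilinear transformation that is the identity in mode 1 and is $\mathrm{id}\oplus\phi_j:V_j'\oplus V_j''\to V_j'\oplus\mathbb F$ in mode $j\ge2$. For a fixed nonzero tensor $\mathcal T$, the image $\pi\mathcal T$ is a nonzero polynomial function of $(\phi_2,\dots,\phi_m)$. So we can choose the $\phi_j$ such that $\pi\mathcal B$, $\pi\mathcal T$, and $\pi(\mathcal T-\mathcal B)$ are nonzero for every nonempty subsum $\mathcal T$.

The tensor $\pi\mathcal B$ has rank 1. The images of the $N$ terms, together with $-\pi\mathcal B$, thus form a reduced decomposition of $\mathcal A$. Its mode-1 vectors span a space containing $U_1(\mathcal A)\oplus U_1(\mathcal B)$. In every other mode, the vector of $\pi\mathcal B$ lies outside $U_j(\mathcal A)$. By Theorem 3.1,

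$$
N\ \ge\ r(\mathcal A)+n_1(\mathcal B)+m-2.
$$

If $r(\mathcal B)=1$, this contradicts $N\le r(\mathcal A)+r(\mathcal B)$. If $r(\mathcal B)\ge2$, we may number the modes so that $n_1(\mathcal B)\ge2$, and then $N\ge r(\mathcal A)+m$. Both assertions follow. □

## 4. Nonsymmetric terms in a rank decomposition

From now on, $m\ge3$ and $\mathcal A\in V^{\otimes m}$ is symmetric. Given a decomposition (2.1), we call a nonempty index set $K$ a *block* if $\mathcal A_K$ is symmetric but $\mathcal A_I$ is not symmetric for any nonempty proper subset $I$ of $K$. The zero tensor counts as symmetric.

Removing a block leaves a decomposition of a symmetric tensor. Hence $\{1,\dots,N\}$ can be partitioned into blocks. The blocks with one element are the symmetric terms, and a larger block contains no symmetric term.

To bound the size of a block, we will antisymmetrize in two modes. Write $u\wedge v=u\otimes v-v\otimes u$. The following lemma controls these two modes.

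**Lemma 4.1.** *Let $\mathcal B=\sum_{i\in E}(u_i\wedge v_i)\otimes y_i$ be a reduced decomposition in $Z\otimes Y$, where $Z=V\otimes V$. Let $U\subset V$ be a subspace such that the image of $\mathcal B$ in $(V/U)\otimes(V/U)\otimes Y$ is zero. Then*

$$
\operatorname{Dim}\bigl(U+\operatorname{Span}\{u_i,v_i\mid i\in E\}\bigr)-\operatorname{Dim}U\ \le\ \operatorname{Dim}\operatorname{Span}\{u_i\wedge v_i\mid i\in E\}.
$$

*Proof.* Apply Lemma 2.2 with $z_i=u_i\wedge v_i$, and put

$$
P_p=U+\operatorname{Span}\{u_i,v_i\mid i\in I_0\cup\cdots\cup I_p\}.
$$

Choose $\psi\in Y^*$ with $\psi(y_i')\ne0$ for all $i\in I_0$. Denoting images in $V/U$ by bars, we have

$$
\sum_{i\in I_0}\psi(y_i')\,(\bar u_i\otimes\bar v_i-\bar v_i\otimes\bar u_i)=0.
$$

This sum has $2|I_0|$ terms, and in both modes its vectors span $P_0/U$. By (2.2),

$$
\operatorname{Dim}P_0-\operatorname{Dim}U\le|I_0|. \tag{4.1}
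$$

Let $p\ge1$, and let $Q=\operatorname{Span}\{u_i,v_i\mid i\in I_p\}$. The matrix $h_p$ is nonzero and skew-symmetric, so its rank $\rho$ is at least 2. By (2.2), $\rho\ge2\operatorname{Dim}Q-2|I_p|$. Since $h_p\in Z_{p-1}\subset P_{p-1}\otimes P_{p-1}$, its column space lies in $Q\cap P_{p-1}$. Therefore

$$
\operatorname{Dim}P_p-\operatorname{Dim}P_{p-1}\ \le\ \operatorname{Dim}Q-\rho\ \le\ |I_p|-\rho/2\ \le\ |I_p|-1. \tag{4.2}
$$

For every $i\in E$, the nonzero matrix $u_i\wedge v_i$ lies in $Z_q\subset P_q\otimes P_q$. Hence $u_i,v_i\in P_q$. The lemma follows by adding (4.1) and the inequalities (4.2), and using (2.3). □

**Theorem 4.2.** *Let $K$ be a block of any decomposition of a symmetric tensor of order $m\ge3$. Then*

$$
|K|\ \ge\ 1+\sum_{j=2}^m\bigl(d_j(K)-1\bigr)\ \ge\ (m-1)\bigl(n(\mathcal A_K)-1\bigr)+1.
$$

*Proof.* The second inequality holds because $d_j(K)\ge n(\mathcal A_K)$. For the first, let $I$ be a maximal nonempty subset of $K$ satisfying

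$$
|I|\ \ge\ 1+\sum_{j=2}^m\bigl(d_j(I)-1\bigr). \tag{4.3}
$$

Such a set exists, since every set with one element satisfies (4.3). Suppose that $I\ne K$. Then $\mathcal A_I$ is not symmetric. The transpositions $(1\,k)$ generate the symmetric group, so there is a $k\ge2$ such that $\mathcal A_I$ is not invariant under the exchange of modes 1 and $k$.

Put $L=\{2,\dots,m\}\setminus\{k\}$ and

$$
z_i=x^{(i,1)}\wedge x^{(i,k)},\qquad y_i=\bigotimes_{l\in L}x^{(i,l)},\qquad \mathcal B=-\sum_{i\in I}z_i\otimes y_i.
$$

By the choice of $k$, we have $\mathcal B\ne0$. Since $\mathcal A_K$ is symmetric, $\mathcal B=\sum_{i\in K\setminus I}z_i\otimes y_i$. Choose a minimal set $E\subset K\setminus I$ such that

$$
\mathcal B=\sum_{i\in E}z_i\otimes y_i. \tag{4.4}
$$

Then $E$ is nonempty, and no nonempty subsum of (4.4) vanishes. In particular, $z_i\ne0$ for $i\in E$. Let $D=\operatorname{Dim}\operatorname{Span}\{z_i\mid i\in E\}$.

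Regard (4.4) as a reduced decomposition of a tensor of order $m-1$. Its mode 0 is $V\otimes V$, and its other modes are indexed by $L$. By Theorem 3.1 and the inequality $r(\mathcal B)\ge n_0(\mathcal B)$,

$$
|E|\ \ge\ D+\sum_{l\in L}\bigl(d_l(E)-n_l(\mathcal B)\bigr). \tag{4.5}
$$

For $l\in L$, the two expressions for $\mathcal B$ show that $U_l(\mathcal B)\subset W_l(I)\cap W_l(E)$. Hence

$$
d_l(E)-n_l(\mathcal B)\ \ge\ d_l(I\cup E)-d_l(I). \tag{4.6}
$$

It remains to treat mode $k$. Put $U=W_k(I)$. For $i\in I$, the image of $z_i$ in $(V/U)\otimes(V/U)$ is zero. So Lemma 4.1 applies to (4.4), and it gives

$$
D\ \ge\ d_k(I\cup E)-d_k(I). \tag{4.7}
$$

By (4.5)–(4.7), the set $I\cup E$ satisfies (4.3). This contradicts the maximality of $I$. □

Theorem 4.2 does not require the decomposition to have minimal length. It therefore gives a version of [15, Theorem 3.8] for arbitrary short decompositions.

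**Corollary 4.3.** *In any decomposition of a symmetric tensor of order $m\ge3$ with fewer than $m$ terms, the terms can be grouped so that the sum of each group is zero or a symmetric rank-1 tensor.*

*Proof.* By Theorem 4.2, a block with fewer than $m$ elements has a sum of essential dimension at most 1. □

We can now answer the question of section 1.

**Theorem 4.4.** *Let $\mathcal A$ be a nonzero symmetric tensor of order $m\ge3$, rank $r$, and essential dimension $n$. Put*

$$
e=\left\lfloor\frac{r-n}{m-2}\right\rfloor.
$$

*In every rank decomposition of $\mathcal A$, the vectors of the nonsymmetric terms span a space of dimension at most $2e$, and at least $n-2e$ terms are symmetric.*

*Proof.* Partition the terms into blocks $K_1,\dots,K_b$, and put $\nu_a=n(\mathcal A_{K_a})$. By Lemma 2.1, all vectors of the terms in $K_a$ lie in $U(\mathcal A_{K_a})$, and $r(\mathcal A_{K_a})=|K_a|$. In particular, $\nu_a=1$ if $|K_a|=1$, and $\nu_a\ge2$ otherwise.

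Since $U(\mathcal A)\subset\sum_aU(\mathcal A_{K_a})$, we have $n\le\sum_a\nu_a$. Theorem 4.2 gives

$$
r-n\ \ge\ \sum_a\bigl(|K_a|-\nu_a\bigr)\ \ge\ (m-2)\sum_a(\nu_a-1). \tag{4.8}
$$

Hence $\sum_a(\nu_a-1)\le e$. Let $W$ be the span of the vectors of the nonsymmetric terms. These terms make up the blocks with $\nu_a\ge2$, so

$$
\operatorname{Dim}W\ \le\sum_{a:\ \nu_a\ge2}\nu_a\ \le\ 2\sum_a(\nu_a-1)\ \le\ 2e. \tag{4.9}
$$

The space $W$, together with one vector from each symmetric term, spans $U(\mathcal A)$. Thus at least $n-2e$ terms are symmetric. □

**Corollary 4.5.** *Let $\mathcal A$ be as in Theorem 4.4.*

1. *If $r<n+m-2$, then every rank decomposition of $\mathcal A$ is symmetric.*
2. *If $r<n+(m-2)\lceil n/2\rceil$, then every rank decomposition of $\mathcal A$ contains a symmetric term.*

*Proof.* In the first case, $e=0$. In the second, $2e<n$. □

Part 1 contains Theorem 3.8 and Lemma 4.1 of [15]. Theorem 4.2 also restricts the smallest counterexamples to Comon's Conjecture.

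**Corollary 4.6.** *Let $\mathcal A$ have the least rank among the counterexamples to Comon's Conjecture of a given order $m\ge3$ over $\mathbb F$. Then no rank decomposition of $\mathcal A$ has a nonempty proper symmetric subsum, and*

$$
r(\mathcal A)\ge(m-1)\bigl(n(\mathcal A)-1\bigr)+1.
$$

*Proof.* Such a subsum and its complement would be symmetric tensors of smaller rank, so each would have a symmetric decomposition of length equal to its rank. By Lemma 2.1, their union would be a symmetric decomposition of $\mathcal A$ with $r(\mathcal A)$ terms. Hence every rank decomposition is a single block, and Theorem 4.2 applies. □

**Remark 4.7.** The first inequality of Theorem 4.2 also holds for tensors that are symmetric only in the modes $1,\dots,m'$, where $2\le m'\le m$, if blocks are defined by this partial symmetry. The proof is the same, with $k\le m'$.

## 5. The case that the bounds are attained

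We use the multiplication tensors of truncated polynomial algebras. For order three their ranks are classical; see [1]. The example below uses the standard substitution and interpolation arguments, with a unit inserted to make the terms nonsymmetric.

**Example 5.1.** Let $\nu_1,\dots,\nu_b$ be positive integers with sum $n$, and let

$$
R=\mathbb F[t]/(t^{\nu_1})\times\cdots\times\mathbb F[t]/(t^{\nu_b}).
$$

For $f\in R$, let $\tau(f)$ be the sum over $a$ of the coefficient of $t^{\nu_a-1}$ in the $a$th component of $f$. Define a symmetric tensor $\mathcal T_m\in(R^*)^{\otimes m}$ by

$$
\mathcal T_m(f_1,\dots,f_m)=\tau(f_1f_2\cdots f_m).
$$

The bilinear form $\mathcal T_2$ is nondegenerate. Hence $r(\mathcal T_2)=n$, and $n(\mathcal T_m)=n$ for all $m\ge2$. We claim that, for $m\ge3$,

$$
r(\mathcal T_m)=n+(m-2)(n-b)=\sum_{a=1}^b\bigl((m-1)(\nu_a-1)+1\bigr). \tag{5.1}
$$

For the lower bound, let $J$ be the ideal of nilpotent elements of $R$. It has dimension $n-b$. The mode-1 vectors of a rank decomposition span $R^*$, so $n-b$ of them restrict to a basis of $J^*$. These $n-b$ covectors have a common zero $u\in1+J$, and $u$ is a unit. Contracting with $u$ in mode 1 removes at least $n-b$ terms and leaves the tensor $\mathcal T_{m-1}(uf_2,f_3,\dots,f_m)$, which has the same rank as $\mathcal T_{m-1}$. Thus $r(\mathcal T_m)\ge r(\mathcal T_{m-1})+n-b$, and the lower bound follows by induction.

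For the upper bound, it suffices to treat one factor $\mathbb F[t]/(t^\nu)$, since $\mathcal T_m$ is the direct sum of the tensors of the factors. A factor with $\nu=1$ contributes one symmetric term.

Let $\nu\ge2$, and represent the elements of the factor by polynomials of degree less than $\nu$. Put $s=(m-1)(\nu-1)+1$. Choose distinct nonzero scalars $t_1,\dots,t_s$, with Lagrange polynomials $\ell_1,\dots,\ell_s$. Let $\varepsilon_i$ denote evaluation at $t_i$, and $\varepsilon_0$ evaluation at $0$. The unit $u=1+t^{\nu-1}$ satisfies $uf=f+f(0)t^{\nu-1}$, and

$$
f_1\cdots f_m=(uf_1)\,f_2\cdots f_{m-1}\,(u^{-1}f_m).
$$

The product of the representatives of the first $m-1$ factors on the right has degree less than $s$. Interpolating it gives

$$
\mathcal T_m=\sum_{i=1}^s\bigl(\varepsilon_i+t_i^{\nu-1}\varepsilon_0\bigr)\otimes\varepsilon_i^{\otimes(m-2)}\otimes\eta_i,\qquad \eta_i(f)=\tau(\ell_iu^{-1}f). \tag{5.2}
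$$

This proves (5.1). Since $\varepsilon_0$ and $\varepsilon_i$ are linearly independent and $t_i\ne0$, no term of (5.2) is symmetric.

Moreover, (5.2) is a single block. Indeed, consider a block with $s'$ terms, so that $s'\ge2$. Its mode-2 vectors span $\min\{s',\nu\}$ dimensions. By Lemma 2.1 and Theorem 4.2,

$$
s'\ge(m-1)\bigl(\min\{s',\nu\}-1\bigr)+1.
$$

As $m\ge3$, this forces $s'=s$. Thus Theorem 4.2 is sharp, even for rank decompositions, for every order $m\ge3$ and every positive essential dimension.

**Theorem 5.2.** *Let $m\ge3$ and $n\ge2$, and consider the symmetric tensors over $\mathbb F$ of order $m$ and essential dimension $n$.*

1. *For every integer $e$ with $0\le 2e\le n$, some such tensor of rank $n+(m-2)e$ has a rank decomposition that attains both bounds of Theorem 4.4.*
2. *The least length of a rank decomposition that has a nonsymmetric term is $n+m-2$.*
3. *The least length of a rank decomposition that has no symmetric term is $n+(m-2)\lceil n/2\rceil$.*
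4. *If $n$ is even and $\mathbb F=\mathbb C$, the tensors that attain the minimum in part 3 are exactly the direct sums of $n/2$ tensors of the form (1.1).*

*Proof.* For part 1, take Example 5.1 with $e$ of the $\nu_a$ equal to 2 and the remaining $n-2e$ equal to 1. The case $e=1$, together with Corollary 4.5, gives part 2.

The lower bound in part 3 is also given by Corollary 4.5. It is attained in Example 5.1 by $(\nu_a)=(2,\dots,2)$ if $n$ is even, and by $(\nu_a)=(3,2,\dots,2)$ if $n$ is odd.

For part 4, note that the tensor of $\mathbb F[t]/(t^2)$ has the form (1.1). So the stated direct sums attain the minimum. Conversely, suppose that a rank decomposition has $r=mn/2$ terms, none of them symmetric. Then $e=n/2$ and $W=U(\mathcal A)$, so equality holds throughout (4.8) and (4.9). Hence there are $n/2$ blocks, each with $\nu_a=2$ and $|K_a|=m$, and the sum of the planes $U(\mathcal A_{K_a})$ is direct.

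Each $\mathcal A_{K_a}$ is thus a binary symmetric tensor of rank $m$, and so of symmetric rank at least $m$. For $m\ge3$, the only complex binary symmetric tensors with this property are those of the form (1.1) [6]. □
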